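\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{defn}{Definition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ma}{\mathrm{ma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Transformational Characterization of\\ $k$-Markov Equivalent Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two directed acyclic graphs (DAGs) are $k$-Markov equivalent if they agree on all $d$-separation statements with at most $k$ conditioning nodes.
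We give a transformational characterization of this relation for every $k$.
We identify the edge insertions, deletions and reversals that preserve it, and show that they can be recognized in polynomial time, uniformly in $k$.
We then prove that equivalent DAGs with edge sets $E$ and $E'$ are joined by at most $\frac52|E\triangle E'|$ such moves, and that the constant $\frac52$ is optimal for every $k$.
For each $k\geq1$, in contrast to $k=0$, it can be necessary to insert edges that lie in neither skeleton, and we give a sharp bound on their number.
For unconditional equivalence ($k=0$) we determine the exact minimum number of moves between any two equivalent DAGs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conditional independence tests lose power as the conditioning set grows, so it is natural to compare DAGs only through their $d$-separations of order at most $k$.
The resulting relation is called \emph{$k$-Markov equivalence} \citep{Koc23}.
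Transformational characterizations are known at its two extremes.
When the order is unrestricted, \citet{Chi95} showed that equivalent DAGs are joined by reversals of covered edges, one for each edge on which they disagree.
For $k=0$, \citet[Theorem~9]{MDMS22} showed that one can insert the adjacencies missing from the first DAG, reverse \emph{weakly covered} edges, and then delete the adjacencies missing from the second.
They proposed the case $k=1$ as future work.

The closest result for general $k$ is due to \citet{WL20}, who proved that the edge-maximal DAGs of a class form a Markov equivalence class (for $k=0$, see also \citealp{TIL15,DMMS23}).
Together with Chickering's theorem, this already implies that every class is connected by single-edge changes, via its maximal DAGs.
That route, however, can take a quadratic number of steps between DAGs that differ in only two edges.
\citet{Koc23} gave a different, non-transformational characterization in terms of ancestral graphs.

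We extend the moves of \citet{MDMS22} to every $k$ and show that two equivalent DAGs are joined by a sequence whose length is proportional to their difference, with a constant that depends neither on $k$ nor on the number of nodes (Theorem~\ref{thm:main}).
The bound is attained for every $k$, and the literal analogue of the theorem of Markham et al.\ fails for every $k\ge1$ (Theorem~\ref{thm:sharp}).
For $k=0$ we replace their sequence by a shortest one (Theorem~\ref{thm:exact}).

\section{Results}
\label{sec:results}

Fix an integer $k\geq0$ and a set $V$ of $n$ nodes.
A set is \emph{small} if it has at most $k$ elements and \emph{large} otherwise.
We put $\|S\|=\min(|S|,k+1)$ and abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.
Parents, ancestors and descendants in a DAG $\D$ are denoted by $\pa_\D$, $\an_\D$ and $\de_\D$, with every node its own ancestor and descendant, and $\ma_\D(S)$ is the set of sources in $\an_\D(S)$.
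We omit $\D$ when no confusion can arise.
A set $L$ is \emph{ancestral} if $\an(L)=L$, and $\D_L$ is the subgraph induced on $L$.
The edge sets of $\D$ and $\D'$ are always $E$ and $E'$.
The \emph{structural Hamming distance} $h(\D,\D')$ is the number of unordered pairs of nodes on which the two DAGs differ, in adjacency or in orientation.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures \citep{VP90}.
An edge $v\to w$ is \emph{covered} if $\pa(v)=\pa(w)-v$, and reversing such an edge gives a Markov equivalent DAG \citep[Lemma~1]{Chi95}.

A walk may repeat nodes and edges, and may have length zero.
It is \emph{open} given $Z$ if each occurrence of a collider on it is in $Z$ and each other occurrence of a node, including the endpoints, is outside $Z$.
Distinct nodes outside $Z$ are $d$-connected given $Z$ if and only if an open walk joins them \citep{Sha98}.
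For $P\subseteq V$, let $N_Z(P)=N^\D_Z(P)$ be the set of nodes joined to a node of $P\setminus Z$ by a walk that is open given $Z$.
Then $P\setminus Z\subseteq N_Z(P)$ and $N_Z(P\cup P')=N_Z(P)\cup N_Z(P')$.
The DAGs $\D$ and $\D'$ are \emph{$k$-Markov equivalent}, written $\D\sim\D'$, if $N_Z^\D=N_Z^{\D'}$ for every small $Z$.
We call the DAGs in a class its \emph{members}.
A \emph{move} is an insertion, deletion or reversal of one edge that turns a member into another member.

Every node on an open walk is an ancestor of an endpoint or of $Z$.
Hence
\begin{equation}\label{eq:anc}
N_Z^{\D_L}(P)=N_Z^\D(P)\cap L\qquad\text{if $L$ is ancestral and }P,Z\subseteq L.
\end{equation}
If moreover $y\notin L$ and $\pa(y)\subseteq L$, then $y$ is a sink of $\D_{L+y}$ outside $Z$, so it is not an interior node of any open walk in that graph. Thus
\begin{equation}\label{eq:sink}
N_Z(y)\cap L=N_Z(\pa(y))\cap L.
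\end{equation}

\subsection{$k$-Markov Equivalence for Directed Acyclic Graphs}
\label{sec:dags}

Our main tool is an equivalence relation on sets of nodes.
We write
\[
P\equiv P'\quad\text{if}\quad N_Z(P)=N_Z(P')\text{ for every small }Z.
\]
This relation is the same in all members of a class.

\begin{lem}\label{lem:basic}
In any DAG $\D$ the following hold.
\begin{enumerate}
\item If $P\equiv P'$, then $P\cup T\equiv P'\cup T$ for all $T$. In particular, $T\equiv P$ whenever $P\subseteq T\subseteq P'$.
\item If $P\equiv P'$ and $P$ is small, then $P=P'$. Hence $P\equiv P'$ always implies $\|P\|=\|P'\|$.
\item If $\pa(v)$ is large, then $\pa(v)+v\equiv\pa(v)$.
\item If $w\notin Z$, then $N_Z(\pa(w))\subseteq N_Z(w)$.
\item If $L$ is ancestral and $P,P'\subseteq L$, then $P\equiv P'$ in $\D$ if and only if $P\equiv P'$ in $\D_L$.
\end{enumerate}
\end{lem}

\begin{proof}
Statement (1) holds because $N_Z$ preserves unions.
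For (2), taking $Z=P$ gives $P'\subseteq P$, and then taking $Z=P'$ gives $P\subseteq P'$.
For (3), let $Z$ be small and consider an open walk ending at $v$.
If its last edge points into $v$, remove that edge.
Otherwise append $v\leftarrow p$ for some $p\in\pa(v)\setminus Z$.
In both cases we get an open walk ending in $\pa(v)\setminus Z$.
For (4), append $p\to w$ to an open walk ending at a parent $p$ of $w$.

The forward direction of (5) follows from \eqref{eq:anc}.
Conversely, let $Z$ be small, take an open walk ending in $P\setminus Z$, and let $a$ be the first node of its longest final segment inside $L$.
Either this segment is the whole walk, or it is preceded by an edge pointing out of $a$.
So $a\notin Z$, and the segment is open given $Z\cap L$ in $\D_L$.
Replace it by an open walk in $\D_L$ from $a$ to $P'\setminus Z$.
This does not make $a$ a collider, so the new walk is open given $Z$.
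Hence $N_Z(P)\subseteq N_Z(P')$, and the reverse inclusion is symmetric.
\end{proof}

Once a topological order is fixed, equivalence can be checked one node at a time.

\begin{thrm}\label{thm:parents}
Suppose that $\D$ and $\D'$ have a common topological order.
Then $\D\sim\D'$ if and only if $\pa_\D(w)\equiv\pa_{\D'}(w)$ in $\D$ for every node $w$.
\end{thrm}

\begin{proof}
Let $y$ be the last node and $L=V-y$.
In either DAG, $y$ can be an interior node of a walk only as a collider.
So for $Z\subseteq L$, two nodes of $L\setminus Z$ are $d$-connected given $Z+y$ if and only if they are $d$-connected given $Z$ or both lie in $N_Z(y)$.
It therefore suffices to compare the DAGs on small sets $Z\subseteq L$.
By \eqref{eq:anc} and \eqref{eq:sink}, $\D\sim\D'$ holds if and only if $\D_L\sim\D'_L$ and $\pa_\D(y)\equiv\pa_{\D'}(y)$ in $\D_L$.
The result follows from Lemma~\ref{lem:basic}~(5) by induction on $n$.
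\end{proof}

\begin{defn}\label{def:covered}
An edge $v\to w$ is \emph{$k$-covered} if $v\notin\an(\pa(w)-v)$ and $\pa(v)\equiv\pa(w)-v$.
A pair $(v,w)$ of nonadjacent nodes is \emph{partially $k$-covered} if $w\notin\an(v)$ and $\pa(w)+v\equiv\pa(w)$.
An edge $v\to w$ is partially $k$-covered if the pair $(v,w)$ is so in the graph without that edge.
\end{defn}

Since $N_\emptyset(P)=\de(\ma(P))$, for $k=0$ the relation $P\equiv P'$ says that $\ma(P)=\ma(P')$.
In the terminology of \citet{MDMS22}, the $0$-covered edges are thus the weakly covered ones, and the partially $0$-covered pairs are those that are partially weakly covered or implied by transitivity.
For $k\geq n-2$, Lemma~\ref{lem:basic}~(2) shows that the $k$-covered edges are the covered ones and that no pair is partially $k$-covered.

\begin{lem}\label{lem:moves}
Inserting or deleting an edge is a move if and only if the edge is partially $k$-covered.
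For an edge $v\to w$ of $\D$, the following are equivalent:
\begin{enumerate}
\item reversing it is a move;
\item it is $k$-covered;
\item it is covered, or both $(v,w)$ and $(w,v)$ are partially $k$-covered after its deletion.
\end{enumerate}
\end{lem}

\begin{proof}
Inserting $v\to w$ preserves acyclicity exactly when $w\notin\an(v)$, so the first claim follows from Theorem~\ref{thm:parents}.

Let $\D'$ and $\D^\circ$ result from reversing and deleting $v\to w$, and put $A=\pa_\D(v)$ and $B=\pa_\D(w)-v$.
The graph $\D'$ is acyclic if and only if $v\notin\an_\D(B)$.
Each of the three conditions implies this, so we assume it.
Then $L=\an_\D(A\cup B)$ avoids $v$ and $w$, and $\D$ and $\D'$ have topological orders beginning with $L,v,w$ and $L,w,v$, respectively.

Assume (1), and let $Z\subseteq L$ be small.
Lemma~\ref{lem:basic}~(4), applied in $\D$ and in $\D'$, gives $N_Z(v)=N_Z(w)$.
Equation \eqref{eq:sink}, applied to $v$ in $\D$ and to $w$ in $\D'$, then gives $N_Z(A)\cap L=N_Z(B)\cap L$.
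So $A\equiv B$ by Lemma~\ref{lem:basic}~(5), which is (2).

Assume (2), so that $A\equiv A\cup B\equiv B$.
By Theorem~\ref{thm:parents}, we stay in the class if we make all of $A\cup B$ parents of both $v$ and $w$.
The edge $v\to w$ is now covered, and we reverse it.
The result is equivalent to $\D'$, again by Theorem~\ref{thm:parents}, which proves (1).
If $A\neq B$, then $A$ is large, and $B+v\equiv A+v\equiv A\equiv B$ by Lemma~\ref{lem:basic}.
Thus $\D^\circ\sim\D\sim\D'$, which proves (3).
Finally, (3) implies (1), since either $\D$ and $\D'$ are Markov equivalent or both are equivalent to $\D^\circ$.
\end{proof}

Definition~\ref{def:covered} refers to all small sets, but there is an efficient graphical test.
Call distinct nodes $u,w$ \emph{inseparable} if no small set $d$-separates them.
Write $u\dom w$ if $N_Z(u)\subseteq N_Z(w)$ for every small $Z$ not containing $w$.
Both notions depend only on the class, and $u\dom w$ implies that $u$ and $w$ are inseparable.
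Part (2) below corresponds to the directed edges in the $k$-closure of \citet{Koc23}.

\begin{lem}\label{lem:test}
Let $v$ and $w$ be nodes with $w\notin\an(v)$.
\begin{enumerate}
\item $\pa(w)+v\equiv\pa(w)$ if and only if $v\dom w$.
\item If $v\in\an(w)$ and $v,w$ are inseparable, then $v\dom w$.
\item $v\dom w$ if and only if every node of $\{v\}\cup\pa(\an(v)\setminus\an(w))$ is inseparable from $w$.
\end{enumerate}
\end{lem}

\begin{proof}
The forward direction of (1) follows from Lemma~\ref{lem:basic}~(4).
The converse follows from \eqref{eq:sink} and Lemma~\ref{lem:basic}~(5) with $L=V\setminus\de(w)$.

In the rest of the proof, $Z$ is a small set not containing $w$.
For (2), take an open walk ending at $v$ and a directed path from $v$ to $w$.
If the path avoids $Z$, append it to the walk.
Otherwise follow the path to its first node in $Z$, return to $v$ along the same edges, and continue along an open walk from $v$ to $w$.
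The resulting walk is open.

For (3), put $A=\an(v)\setminus\an(w)$.
By (2) we may assume that $v\in A$.
We claim that a node $u\in A$ satisfies $u\dom w$ if and only if $u,w$ are inseparable and $p\dom w$ for all $p\in\pa(u)$.

Suppose the latter, and take an open walk ending at $u$.
If its last edge is $p\to u$, remove that edge and use $p\dom w$.
Otherwise append an open walk from $u$ to $w$.
This shows $u\dom w$.
Conversely, let $u\dom w$ and $p\in\pa(u)$.
If $u\notin Z$, then $N_Z(p)\subseteq N_Z(u)\subseteq N_Z(w)$.
If $u\in Z$, consider $L=\an(\{u,w\})-u$, which is ancestral because $u\notin\an(w)$.
By inseparability, $w\in N_{Z\cap L}(u)$.
By \eqref{eq:anc} and \eqref{eq:sink}, some parent $q$ of $u$ is joined to $w$ by a walk inside $L$ that is open given $Z$.
Any open walk ending at $p$ then extends to $w$ through $p\to u\leftarrow q$.
This proves the claim.

Every node of $A$ has a directed path to $v$ inside $A$.
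So if $v\dom w$, the claim gives $u\dom w$ for all $u\in\pa(A)$, and these nodes are inseparable from $w$.
Conversely, suppose that all nodes of $\{v\}\cup\pa(A)$, a set containing $A$, are inseparable from $w$.
Then $u\dom w$ holds for $u\in\pa(A)\setminus A$ by (2), and for $u\in A$ by the claim and induction along a topological order.
\end{proof}

The least size of a set $d$-separating nonadjacent nodes $u,w$ is the size of a minimum vertex cut between them in the moral graph of $\D_{\an(\{u,w\})}$ \citep{AdC96}.
By Lemmas~\ref{lem:moves} and~\ref{lem:test}, a move can therefore be recognized with $O(n)$ maximum flow computations, whatever the value of $k$.

A member is \emph{maximal} if no insertion is a move.
The next lemma is due to \citet{WL20}. We include a short proof in the form that we need.

\begin{lem}\label{lem:maximal}
Distinct nodes $a,b$ are adjacent in a maximal member if and only if $a\dom b$ or $b\dom a$.
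The maximal members of a class form one Markov equivalence class.
\end{lem}

\begin{proof}
An edge $a\to b$ in any member gives $a\dom b$, by Lemma~\ref{lem:basic}~(4).
Suppose that $a\dom b$ and that $a,b$ are nonadjacent in a member $\M$.
By Lemma~\ref{lem:test}, we can insert $a\to b$ if $b\notin\an_\M(a)$, and $b\to a$ otherwise.
So $\M$ is not maximal, which proves the first statement.

Let $a\to c\leftarrow b$ be a v-structure of a maximal member $\M$, and suppose that some member contains $c\to b$.
Let $Z$ be small with $b\notin Z$.
If $c\notin Z$, then $N_Z(a)\subseteq N_Z(c)\subseteq N_Z(b)$.
If $c\in Z$, appending $a\to c\leftarrow b$ to walks in $\M$ gives $N_Z(a)\subseteq N_Z(b)$.
So $a\dom b$, a contradiction.
The edge $c\to a$ is excluded in the same way.
Hence all maximal members have the same skeleton and v-structures.
Conversely, a DAG that is Markov equivalent to $\M$ is a member with the largest possible skeleton.
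\end{proof}

Let $\G$ be the essential graph of the maximal members.
We use the following facts from \citet{AMP97}.
Each chain component $\tau$ of $\G$ is chordal, and all its nodes have the same parent set $Q_\tau$ in $\G$.
The DAGs represented by $\G$ are obtained by orienting each component acyclically and without v-structures.
Such an orientation can begin with any clique in any order, by maximum cardinality search.
Consequently, the parent sets of $w\in\tau$ in maximal members are exactly the sets
\begin{equation}\label{eq:cliques}
Q_\tau\cup C,\qquad\text{where $w\notin C$ and $C+w$ is a clique of $\tau$.}
\end{equation}
For a maximal clique $K$ of $\tau$, put $\widehat K=Q_\tau\cup K$.

\begin{lem}\label{lem:cliques}
Let $\tau$ be a chain component of $\G$ and let $Q=Q_\tau$.
\begin{enumerate}
\item If $K$ is a maximal clique of $\tau$ and a large set $T\subseteq\widehat K$ contains $Q$ or meets $K$, then $T\equiv\widehat K$.
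\item Let $\M$ be a maximal member and let $w\in\tau$ have a large parent set in $\M$. Exactly one maximal clique $K$ of $\tau$ satisfies $\widehat K\equiv\pa_\M(w)$. We denote it by $K_\M(w)$. It satisfies $\pa_\M(w)+w\subseteq\widehat K$.
\item In the setting of (2), if $u\in K_\M(w)$ is a child of $w$ in $\M$, then $\pa_\M(u)$ is large and $K_\M(u)=K_\M(w)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), add the nodes of $K\setminus T$ to $Q\cup T$ one at a time.
By \eqref{eq:cliques} and Lemma~\ref{lem:basic}~(3), this shows that $Q\cup T\equiv\widehat K$.
It remains to prove $T\equiv Q\cup T$ when $T$ meets $K$.
Let $Z$ be small, and take an open walk ending at $q\in Q$ in a maximal member.
If some $c\in T\cap K$ lies outside $Z$, append $q\to c$.
Otherwise choose $c\in T\cap K\subseteq Z$ and $t\in T\setminus Z\subseteq Q$, and append $q\to c\leftarrow t$.
Hence $N_Z(Q)\subseteq N_Z(T)$, as required.

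For (2), by \eqref{eq:cliques} some maximal clique $K$ has $\pa_\M(w)+w\subseteq\widehat K$.
Then $|\widehat K|\geq k+2$, and $\widehat K\equiv\pa_\M(w)$ by (1).
Suppose that $\widehat J\equiv\widehat K$ for another maximal clique $J$ of $\tau$.
Choose distinct nonadjacent nodes $a\in J$ and $b\in K$.
In some maximal member $\pa(b)=\widehat K-b$. This set is large, so $\pa(b)\equiv\widehat K\equiv\widehat J$.
Thus $N_Z(a)\subseteq N_Z(\pa(b))\subseteq N_Z(b)$ for every small $Z$ not containing $b$.
This contradicts Lemma~\ref{lem:maximal}.

For (3), the node $u$ is adjacent to every parent of $w$, so $\pa_\M(w)\subseteq\pa_\M(u)$ by acyclicity.
With $J=K_\M(u)$, part (1) gives $\pa_\M(w)\equiv\widehat J$, and so $J=K_\M(w)$.
\end{proof}

A \emph{block} of $\M$ is a nonempty set of the form $B=\{w:\pa_\M(w)\text{ is large and }K_\M(w)=K\}$.
Blocks are pairwise disjoint.
By Lemma~\ref{lem:cliques}, $B$ is a final segment of $K$ in the order given by $\M$, and
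\begin{equation}\label{eq:block}
\pa_\M(w)=(\widehat K\setminus B)\cup\{u\in B: u\text{ precedes }w\}\qquad\text{for }w\in B.
\end{equation}
In particular, $\widehat K\setminus B$ is large.
We will run a sequence of covered reversals between two maximal members and keep only a sparse subgraph of each DAG along the way.
For these subgraphs to stay in the class, the order of the reversals matters.
Algorithm~\ref{alg:sort} first sorts the blocks and then uses a variant of the procedure of \citet{Chi95}.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{maximal members $\M$ and $\M'$ of one class}
\Output{the sequence $\M=\M_0,\ldots,\M_r=\M'$ of DAGs produced by the reversals below}
$<'$ := a topological order of $\M'$\;
\For{each block $B$ of $\M$, and each $b\in B$ in increasing order $<'$}{
\While{$b$ has an immediate predecessor $x$ in the current order of $B$, and $b<'x$}{reverse $x\to b$\;}}
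$\R$ := the current DAG\;
\For{each $w\in V$, in a topological order of $\R$}{
\While{$w$ has a parent $x$ with $w<'x$}{reverse $x\to w$ for the $<'$-largest such $x$\;}}
\caption{\texttt{sort\_maximal}$(\M,\M')$}
\label{alg:sort}
\end{algorithm}

We call the two outer loops the first and second \emph{stage}.
The iteration of the second stage that handles $w$ is the \emph{turn} of $w$.

\begin{lem}\label{lem:algorithm}
Algorithm~\ref{alg:sort} reverses only covered edges, gives each reversed edge its orientation in $\M'$, and ends at $\M'$.
Moreover, the following hold for every node $w$.
\begin{enumerate}
\item Each parent set $Y$ of $w$ in the first stage satisfies $Y\equiv\pa_\M(w)$ and contains $\pa_\M(w)$ or $\pa_\R(w)$. If $\pa_\M(w)$ is large, then $Y\subseteq\widehat K$ for $K=K_\M(w)$.
\item If $\pa_\M(w)\equiv\pa_{\M'}(w)$, then $\pa_{\M'}(w)\subseteq\pa_\R(w)$.
\item In the second stage, $w$ keeps its parents until its turn, and only gains parents after its turn.
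\end{enumerate}
\end{lem}

\begin{proof}
Every reversal orients an edge according to $<'$.
In the first stage, a reversal swaps two consecutive nodes of a block.
By \eqref{eq:block} the edge is covered, and \eqref{eq:block} continues to hold for the new order.
Nodes with small parent sets are unaffected, so (1) and (2) hold for them by Lemma~\ref{lem:basic}~(2).

Let $w$ lie in a block $B\subseteq K$.
In the first stage it only gains parents before it is handled, only loses parents while it is handled, and is unaffected afterwards.
Its parent sets lie between $\widehat K\setminus B$ and $\widehat K$, so Lemma~\ref{lem:cliques}~(1) gives (1).
If $\pa_\M(w)\equiv\pa_{\M'}(w)$, then $K_{\M'}(w)=K$.
So each parent of $w$ in $\M'$ lies in $\widehat K$ and precedes $w$ in $<'$.
As $\R$ orders $B$ by $<'$, this gives (2).

For the second stage, we argue by induction on the number of reversals.
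During the turn of $w$, let $W$ be the set of nodes whose turns are over.
Only edges inside $W+w$ have been reversed in this stage, so $W+w$ is ancestral, and the edges inside $W$ agree with $\M'$.
Let $x\to w$ be the next edge to be reversed, so that $w\to x$ in $\M'$.
If $p\neq x$ is a parent of $w$, then $p\to w\leftarrow x$ is not a v-structure of $\M'$.
Hence $p$ and $x$ are adjacent, and $p\to x$ because $p,x\in W$ and $p<'x$.
If $p$ is a parent of $x$, then $p\in W$, so $\M'$ contains $p\to x\leftarrow w$.
This is not a v-structure of the current DAG.
Hence $p$ and $w$ are adjacent, and $p\to w$ by acyclicity.
So $x\to w$ is covered.
At the end of the turn all edges inside $W+w$ agree with $\M'$.
This proves (3) and shows that the algorithm ends at $\M'$.
\end{proof}

The following quantity bounds the number of auxiliary edges that we will need.

\begin{defn}\label{def:sigma}
Let $\D\sim\D'$, and write $P_w=\pa_\D(w)$ and $P'_w=\pa_{\D'}(w)$.
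A node $w$ is \emph{displaced} if $P_w\not\equiv P'_w$.
Put
\[
\sigma(\D,\D')=\sum_{w\ \mathrm{displaced}}\bigl(\|P_w\|-\|P_w\cap P'_w\|\bigr).
\]
\end{defn}

Given $\D\sim\D'$, extend them by insertions to maximal members $\M$ and $\M'$, and run Algorithm~\ref{alg:sort}.
By Theorem~\ref{thm:parents} and Lemma~\ref{lem:algorithm}, we have $P_w\equiv\pa_\M(w)\equiv\pa_\R(w)$ and $P'_w\equiv\pa_{\M'}(w)$.
Edges of $E\cap E'$ are never reversed, so $P_w\cap P'_w\subseteq\pa_\R(w)$.

For each displaced node $w$, list $\pa_\R(w)$ by placing $P_w\cap P'_w$ first and the remaining nodes after it in increasing order $<'$.
Let $T_w$ consist of the first $\|P_w\|=\|\pa_\R(w)\|$ entries, and put
\[
F=\bigl\{\{x,w\}: w\text{ is displaced and }x\in T_w\setminus(P_w\cap P'_w)\bigr\}.
\]
Then $|F|\leq\sigma(\D,\D')$, and no pair in $F$ carries an edge of $E\cap E'$.
For every node $w$, let
\[
A_w=P_w\cup P'_w\cup\{x:\{x,w\}\in F\},
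\]
and let $\D_t$ be the subgraph of $\M_t$ in which each $w$ has the parent set $\pa_{\M_t}(w)\cap A_w$.

\begin{lem}\label{lem:sparse}
$\D_t\sim\D$ for all $t=0,\ldots,r$.
\end{lem}

\begin{proof}
Fix $w$ in a chain component $\tau$, and call a set $Y$ \emph{good} if $Y\cap A_w\equiv Y$.
By Lemma~\ref{lem:basic}~(1), $Y$ is good whenever it has a good subset $T$ with $T\equiv Y$.
By Theorem~\ref{thm:parents}, it suffices to show that every parent set $Y$ of $w$ in the sequence $\M_0,\ldots,\M_r$ is good.
There are three cases: $Y$ occurs (i) during the turn of $w$, including its start and end, (ii) before that turn, or (iii) after it.

In case (i), suppose first that $w$ is not displaced.
Lemma~\ref{lem:algorithm}~(2) gives $P'_w\subseteq Y\subseteq\pa_\R(w)\equiv P'_w$, so $Y\equiv P'_w$ and $Y$ is good.
Suppose now that $w$ is displaced.
During its turn, $w$ loses parents from the end of its list, so $Y$ is an initial segment of that list.
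If $|Y|\leq k+1$, then $Y\subseteq T_w\subseteq A_w$.
Otherwise $T_w$ is large and $T_w\subseteq Y\subseteq\widehat K$, where $K=K_\M(w)$.
If $Q_\tau$ were large, Lemma~\ref{lem:cliques} would give $\pa_\M(w)\equiv Q_\tau\equiv\pa_{\M'}(w)$, and $w$ would not be displaced.
So $Q_\tau$ is small, and $T_w$ meets $K$.
By Lemma~\ref{lem:cliques}~(1), $T_w\equiv\widehat K\equiv Y$, so $Y$ is good.

In case (ii), $\pa_\R(w)$ is good by case (i), and $\pa_\M(w)$ is good because it contains the equivalent set $P_w$.
So $Y$ is good by Lemma~\ref{lem:algorithm}~(1) and~(3).

In case (iii), we use induction.
Suppose that the parent set of $w$ changes from a good set $Y$ to $Y+u$.
This happens when the covered edge $w\to u$ is reversed in the turn of $u$, and the parent set of $u$ then changes from $Y+w$ to $Y$.
If $Y$ is large, then $Y+u\equiv Y$ by Lemma~\ref{lem:basic}~(3), so $Y+u$ is good.
If $Y$ is small, then $Y+w\not\equiv Y$.
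By case (i) applied to $u$, the node $u$ is displaced and $Y+w\subseteq T_u$.
Since $w\to u$ is reversed, $w\notin P_u\cap P'_u$, so $\{u,w\}\in F$.
Thus $u\in A_w$, and $Y+u$ is good by Lemma~\ref{lem:basic}~(1).
\end{proof}

We can now prove the main result.

\begin{thrm}[Transformational Characterization]\label{thm:main}
Two DAGs $\D$ and $\D'$ are $k$-Markov equivalent if and only if $\D$ can be turned into $\D'$ by inserting and deleting partially $k$-covered edges and reversing $k$-covered edges.
All intermediate graphs are then DAGs in the same class.
If $\D\sim\D'$, $h=h(\D,\D')$ and $\sigma=\sigma(\D,\D')$, then the following hold.
\begin{enumerate}
\item There is such a sequence of length at most
\[
h+3\sigma\ \leq\ \min\Bigl\{\tfrac52|E\triangle E'|,\ 4h,\ h+3(k+1)n\Bigr\}.
\]
\item There is also such a sequence consisting of at most $a'+\sigma$ insertions, then at most $h+\sigma$ reversals, and then at most $a+\sigma$ deletions. Here $a$ and $a'$ count the pairs adjacent only in $\D$ and only in $\D'$, respectively.
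\item In both sequences no edge of $E\cap E'$ is changed, and at most $\sigma$ pairs outside the two skeletons ever become adjacent.
\item Both sequences can be computed in time polynomial in $n$, with an exponent independent of $k$.
\end{enumerate}
\end{thrm}

\begin{proof}
By Lemma~\ref{lem:moves}, the operations in the statement are exactly the moves.
So it suffices to construct the sequences when $\D\sim\D'$.

The DAG $\D$ is a subgraph of $\D_0$, and $\D'$ is a subgraph of $\D_r$.
Pass from $\D$ to $\D_0$ by insertions, then through $\D_0,\ldots,\D_r$ omitting repetitions, and then to $\D'$ by deletions.
Consecutive graphs differ on one pair of nodes.
All of them are members, by Lemma~\ref{lem:sparse}, Theorem~\ref{thm:parents} and Lemma~\ref{lem:basic}~(1).

Each pair is changed at most once in each of the three parts, so a pair in $F$ costs at most three moves.
Pairs that are nonadjacent in $\M$ cost nothing.
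Consider an edge $x\to y$ of $\M$ with $\{x,y\}\notin F$.
If $x\to y$ is also in $\M'$, the pair is changed once when $x\to y\in E\triangle E'$, and never otherwise.
If $y\to x$ is in $\M'$, then $x\to y\notin E'$ and $y\to x\notin E$.
On this pair $\D_0$ therefore agrees with $\D$, and $\D_r$ agrees with $\D'$.
So it is changed once if $\D$ and $\D'$ differ on it, and never otherwise.
The length is thus at most $h+3\sigma$.

The term of $\sigma$ indexed by $w$ is at most $\min(k+1,|P_w\setminus P'_w|)$.
Hence $\sigma\leq(k+1)n$ and $\sigma\leq|E\setminus E'|\leq h$.
Moreover, by Lemma~\ref{lem:basic}~(2),
\[
\sigma(\D,\D')-\sigma(\D',\D)=\sum_{w\in V}\bigl(\|\pa_\M(w)\|-\|\pa_{\M'}(w)\|\bigr)=0,
\]
since reversing a covered edge only exchanges two in-degrees.
So also $\sigma\leq|E'\setminus E|$, and therefore $\sigma\leq\frac12|E\triangle E'|$.
As $h\leq|E\triangle E'|$, this proves (1).

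For (2), replace $\D_t$ by the subgraph of $\M_t$ on all pairs that lie in $F$ or in one of the two skeletons.
This graph lies between $\D_t$ and $\M_t$, so it is a member.
These graphs share one skeleton, so the middle part of the sequence now consists of reversals.
Each reversal concerns a different pair, which either lies in $F$ or is a pair on which $\D$ and $\D'$ differ.
This proves (2), and (3) holds by construction.

For (4), we obtain $\M$ and $\M'$ from the flow test following Lemma~\ref{lem:test}.
The graph $\G$, the maximal cliques of its chordal components, and the cliques $K_\M(w)$ and $K_{\M'}(w)$ can then be computed in polynomial time.
A node $w$ is not displaced exactly when its parent sets in $\M$ and $\M'$ are equal, or are both large with $K_\M(w)=K_{\M'}(w)$.
Algorithm~\ref{alg:sort} performs at most $\binom n2$ reversals, and the rest of the construction is explicit.
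\end{proof}

Every sequence needs at least $h$ moves, so the sequence in (1) is within a factor $4$ of the shortest.
It is a shortest one if no node is displaced.
For $k\geq n-2$ we have $\D_t=\M_t$ for all $t$, and we recover the $h$ covered reversals of \citet{Chi95}.

\subsection{Sharpness of the Characterization}
\label{sec:sharp}

Let $n\geq k+2$, and let $\K$ be the class of the complete DAGs on $V$.
In this class $N_Z(P)=V\setminus Z$ whenever $P\not\subseteq Z$, so all large sets are equivalent.
By Theorem~\ref{thm:parents}, a DAG with topological order $v_1,\ldots,v_n$ lies in $\K$ if and only if each $v_i$ has at least $\min(i-1,k+1)$ parents.
The nodes with small parent sets then form the clique $\{v_1,\ldots,v_{k+1}\}$, which we call the \emph{root}.
Put $c=\binom{k+2}{2}$.

\begin{lem}\label{lem:crossing}
Consider a sequence of moves in $\K$, and let $U$ be the set of nodes that lie in the root at some time.
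Suppose that $U$ is partitioned into $U_1$ and $U_2$, containing the first and the last root, respectively.
Then at least $c$ different pairs between $U_1$ and $U_2$ are adjacent at some time, and at least $c$ moves are reversals on such pairs.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:basic}~(2) and~\ref{lem:moves}, the numbers $\|\pa(u)\|$ change only when a covered edge $v\to w$ with small $\pa(v)$ is reversed.
In that case $v,w\in U$, and their values, which differ by one, are exchanged.
In particular, just before a node enters the root, its parent set is the whole root.

For $j=1,\ldots,k+1$, consider the $j$th distinct node of $U_2$ to enter the root.
Just before its first entry, the root has at least $k+2-j$ nodes in $U_1$, and it is adjacent to all of them.
Summing over $j$ gives $c$ different pairs.
For the second claim, the sum $\sum_{u\in U_2}(k+1-\|\pa(u)\|)$ starts at $0$ and ends at $c$.
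It changes only at reversals between $U_1$ and $U_2$, and then by at most one.
\end{proof}

\begin{thrm}\label{thm:sharp}
The following hold.
\begin{enumerate}
\item For every $k\geq0$ there are $\D\sim\D'$ for which the shortest sequence of moves has length $h+3\sigma=\frac52|E\triangle E'|=5c$.
\item For every $k\geq1$ there are $\D\sim\D'$ with the same skeleton for which every sequence of moves inserts edges on at least $\sigma=c$ pairs outside that skeleton.
\end{enumerate}
\end{thrm}

\begin{proof}
In both parts $m$ is sufficiently large in terms of $k$.

For (1), let $V=\mathbb Z/2m\mathbb Z$ and consider the edges $i\to i+j$ with $1\leq j\leq k+1$.
Let $\D$ consist of those that point forward in the order $0,\ldots,2m-1$, and $\D'$ of those that point forward in the order $m,\ldots,2m-1,0,\ldots,m-1$.
Both lie in $\K$, with roots $\{0,\ldots,k\}$ and $\{m,\ldots,m+k\}$.
Each omits $c$ edges that the other contains, so $h=|E\triangle E'|=2c$.
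The displaced nodes are those of the two roots, and $\sigma=\sum_{i=0}^k(k+1-i)=c$.

Suppose that some sequence has fewer than $5c$ moves, so that $|U|\leq k+5c$.
Each of the two arcs of the cycle between the roots then contains $k+1$ consecutive nodes outside $U$.
These two gaps split $U$ into sets $U_1$ and $U_2$ as in Lemma~\ref{lem:crossing}, with no edge of $\D$ or $\D'$ between them.
By that lemma, the sequence makes at least $c$ insertions, $c$ deletions and $c$ reversals between $U_1$ and $U_2$.
It also makes at least $2c$ moves on the pairs where $\D$ and $\D'$ differ, a contradiction.
Theorem~\ref{thm:main} gives the matching upper bound.

For (2), take disjoint layers $L_0,\ldots,L_m$ of size $k+1$.
Put a complete DAG on $L_0$ and one on $L_m$, the same in $\D$ and $\D'$.
Join consecutive layers completely, directing these edges towards $L_m$ in $\D$ and towards $L_0$ in $\D'$.
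Both DAGs lie in $\K$, with roots $L_0$ and $L_m$, and again $\sigma=c$.

Suppose that some sequence uses fewer than $c$ pairs outside the skeleton.
Choose $i$ with $2\leq i\leq m-2$ such that none of these pairs meets $L_{i-1}\cup L_i\cup L_{i+1}$.
Then no node of $L_i$ ever lies in a triangle.
A node entering the root has $k+1\geq2$ pairwise adjacent parents, so $U\cap L_i=\emptyset$.
Split $U$ into its parts on the two sides of $L_i$.
Lemma~\ref{lem:crossing} now gives $c$ pairs outside the skeleton that are adjacent at some time, a contradiction.
\end{proof}

The sequence of \citet{MDMS22} stays within the union of the two skeletons.
Theorem~\ref{thm:sharp}~(2) shows that $k=0$ is the only fixed order at which this is always possible.

\subsection{Shortest Sequences for Unconditional Equivalence}
\label{sec:exact}

Now let $k=0$.
The sequence of \citet{MDMS22} need not be a shortest one.
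For example, let a node $s$ be a parent of $x,y,z$ in both DAGs, and let the remaining edges be $x\to y\to z$ in $\D$ and $y\to z\to x$ in $\D'$.
Their sequence inserts $x\to z$, reverses two edges and deletes $y\to x$.
Yet it suffices to delete $x\to y$ and insert $z\to x$.

For a source $s$, call $\tau=\{v:\ma(v)=\{s\}\}$ a \emph{source component}.
We have $N_\emptyset(u)\subseteq N_\emptyset(v)$ if and only if $\ma(u)\subseteq\ma(v)$.
The source components are therefore the sets of nodes sharing an inclusion-minimal value of $N_\emptyset$, and they are the same in all members.
Each of them is ancestral and induces a DAG with exactly one source.
Replacing $\D_\tau$ by any DAG on $\tau$ with exactly one source does not change which source components contain ancestors of a given node.
So it gives another member (compare \citealp[Proposition~5.1]{TIL15}).

\begin{defn}
Let $\D\sim\D'$ and let $\tau$ be a source component, with source $s$ in $\D$ and $s'$ in $\D'$.
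Call the edges of $E\cap E'$ \emph{common}.
For distinct $x,y\in\tau$, put
\[
\ell(x,y)=\begin{cases}
0&\text{if a common edge joins $x$ and $y$},\\
3&\text{if $x$ and $y$ are nonadjacent in both DAGs},\\
\one_{x\to y\notin E}+\one_{y\to x\notin E'}&\text{otherwise}.
\end{cases}
\]
A \emph{route} is a sequence $\pi=\langle s_0=s,\ldots,s_m=s'\rangle$ of distinct nodes of $\tau$.
Its \emph{weight} is
\[
\ell(\pi)=\sum_{i=1}^m\bigl(\ell(s_{i-1},s_i)+2|P_{s_i}\cap P'_{s_i}|\bigr).
\]
Let $e_\tau$ be the least weight of a route.
\end{defn}

If $s=s'$, then $e_\tau=0$.
Otherwise the route $\langle s,s'\rangle$ shows that $e_\tau\leq3$.
One shortest path computation finds $e_\tau$.

\begin{thrm}\label{thm:exact}
The minimum number of moves between unconditionally equivalent DAGs $\D$ and $\D'$ is
\[
h(\D,\D')+\sum_\tau e_\tau,
\]
where $\tau$ ranges over the source components.
A shortest sequence can be found in polynomial time.
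\end{thrm}

\begin{proof}
Define the \emph{excess} of a pair of nodes in a sequence as the number of moves made on it, less one if $\D$ and $\D'$ differ on it.
Excesses are nonnegative, and the length of the sequence is $h(\D,\D')$ plus their sum.

For the lower bound, fix a sequence and a source component $\tau$.
The source of $\tau$ can pass from $x$ to $y$ only by a reversal of $x\to y$.
Erasing loops from the list of successive sources gives a route $\pi$, each step of which occurs as such a reversal.
For a step $(x,y)$, the pair $\{x,y\}$ receives at least
\begin{equation}\label{eq:step}
\one_{x\to y\notin E}+1+\one_{y\to x\notin E'}
\end{equation}
moves.
If it carries no common edge, its excess is thus at least $\ell(x,y)$.
A common edge into $s_i$ is absent while $s_i$ is the source, so its pair has excess at least $2$.
These pairs are distinct and lie inside $\tau$.
Hence the total excess inside $\tau$ is at least $\ell(\pi)\geq e_\tau$.

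For the upper bound, choose in each $\tau$ a route $\pi$ of least weight and, subject to that, with fewest nodes.
We claim that there are no indices with $i+1<j$ such that $s_j\to s_i\in E$ and $s_i\to s_j\in E'$.
Suppose otherwise.
Then $\ell(\pi)\leq2$, since $\pi$ was preferred to $\langle s,s'\rangle$.
As $\D$ and $\D'$ are acyclic, between $s_i$ and $s_j$ there is a step $(x,y)$ with $x\to y\notin E$, and a step $(x',y')$ with $y'\to x'\notin E'$.
If neither carries a common edge, they contribute at least $2$ to the weight, whether or not they coincide.
Since $\ell(s_i,s_j)=2$, we could then pass directly from $s_i$ to $s_j$, contrary to the choice of $\pi$.
If one of them carries a common edge, the two steps are different.
That edge contributes $2$ to the weight, and the other step, or its common edge, contributes at least $1$.
This contradicts $\ell(\pi)\leq2$ and proves the claim.

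For $i=1,\ldots,m$, transfer the source from $x=s_{i-1}$ to $y=s_i$ as follows.
Insert $x\to y$ if it is absent.
While $y$ has another parent, let $p$ be its last parent in a current topological order.
Reverse $p\to y$ if $p$ is the next node of $\pi$ or $y\to p\in E'$, and delete it otherwise.
Finally, reverse $x\to y$.
By the choice of $p$ no cycle arises, and $\tau$ always has exactly one source.
So all these operations are moves.

Once this is done in every $\tau$, the current DAG has the same sources as $\D'$.
Since $\ma(w)$ is the set of sources in $N_\emptyset(w)$, no node is displaced between the current DAG and $\D'$.
By Theorem~\ref{thm:main}, we reach $\D'$ with one further move for each pair that still differs.

It remains to count the excess.
The pair of a step $(x,y)$ receives exactly the number of moves in \eqref{eq:step}.
Its excess is $2$ if it carries a common edge, and $\ell(x,y)$ otherwise.
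Any other pair changed during the transfers starts as an edge $p\to s_i$ of $E$, which is deleted or reversed.
A later transfer could change it again only if $s_i\to p\in E'$ and $p=s_j$ with $j>i+1$, which the claim excludes.
After this one move the pair agrees with $\D'$, unless $p\to s_i$ is common, in which case its excess is $2$.
All remaining pairs have excess $0$.
The total excess is therefore at most $\sum_\tau e_\tau$, and the construction takes polynomial time.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Covered and weakly covered edges are the two extreme cases of a single condition, $\pa(v)\equiv\pa(w)-v$.
At every order $k$, the resulting moves connect each class without long detours: the number of moves needed between two members is at most four times their structural Hamming distance.
The sequences keep all common edges and use at most $\sigma\leq(k+1)n$ auxiliary adjacencies.
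A search within a class can therefore pass between sparse DAGs without visiting the maximal members, which may be complete.

Some questions remain open.
The constant $\frac52$ is optimal relative to $|E\triangle E'|$, but relative to the structural Hamming distance our results only place the best constant between $\frac52$ and $4$.
We do not know whether shortest sequences can be computed in polynomial time when $k\geq1$.
It would also be interesting to have comparable bounds for ancestral graphs, where parent sets alone do not determine the graph.

\begin{thebibliography}{10}

\bibitem[Acid and de~Campos(1996)]{AdC96}
S.~Acid and L.~M. de~Campos.
An algorithm for finding minimum d-separating sets in belief networks.
In \emph{Uncertainty in Artificial Intelligence}, 1996.

\bibitem[Andersson et~al.(1997)]{AMP97}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
A characterization of Markov equivalence classes for acyclic digraphs.
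\emph{Annals of Statistics}, 25(2):505--541, 1997.

\bibitem[Chickering(1995)]{Chi95}
D.~M. Chickering.
A transformational characterization of equivalent Bayesian network structures.
In \emph{Uncertainty in Artificial Intelligence}, 1995. arXiv:1302.4938.

\bibitem[Deligeorgaki et~al.(2022)]{DMMS23}
D.~Deligeorgaki, A.~Markham, P.~Misra, and L.~Solus.
Combinatorial and algebraic perspectives on the marginal independence structure of Bayesian networks.
arXiv:2210.00822, 2022.

\bibitem[Kocaoglu(2023)]{Koc23}
M.~Kocaoglu.
Characterization and learning of causal graphs with small conditioning sets.
In \emph{Advances in Neural Information Processing Systems 36}, 2023. arXiv:2301.09028.

\bibitem[Markham et~al.(2022)]{MDMS22}
A.~Markham, D.~Deligeorgaki, P.~Misra, and L.~Solus.
A transformational characterization of unconditionally equivalent Bayesian networks.
In \emph{Probabilistic Graphical Models}, 2022. arXiv:2203.00521.

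\bibitem[Shachter(1998)]{Sha98}
R.~D. Shachter.
Bayes-ball: The rational pastime.
In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Textor et~al.(2015)]{TIL15}
J.~Textor, A.~Idelberger, and M.~Li\'skiewicz.
Learning from pairwise marginal independencies.
In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1508.00280.

\bibitem[Verma and Pearl(1990)]{VP90}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Wien\"obst and Li\'skiewicz(2020)]{WL20}
M.~Wien\"obst and M.~Li\'skiewicz.
Recovering causal structures from low-order conditional independencies.
In \emph{AAAI Conference on Artificial Intelligence}, 2020. arXiv:2010.02675.

\end{thebibliography}

\end{document}
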